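\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{assumption}{Assumption}[section]
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]

\newcommand{\Y}{\mathbf{Y}}
\newcommand{\X}{\mathbf{X}}
\newcommand{\W}{\mathbf{W}}
\newcommand{\RSS}{\mathrm{RSS}}
\newcommand{\IC}{\widehat{\mathrm{IC}}}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\Ev}{\mathcal{E}}
\newcommand{\R}{\mathbb{R}}

\begin{document}

\title{Finite-Sample Overfitting Bounds and Exact Information Criteria\\ for the Synthetic Control Method}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
How much worse will a synthetic control fit after treatment than before? For independent Gaussian periods, we give a finite-sample answer that holds for any number of donors and any unknown covariance matrix. With $n$ pre-treatment periods and $|\A|$ active donors, valid upper confidence bounds on the post-treatment error are obtained by treating the ratio of pre- to post-treatment root mean squared error as $n^{-1/2}\chi_n\times\mathrm{Beta}(n-|\A|,|\A|)$. This is the law for a regression on $|\A|$ regressors chosen in advance. The whole search over the donor pool thus costs one degree of freedom. That cost cannot be dropped, and we bound the resulting conservativeness explicitly. We also give an information criterion for the post-treatment error that is exactly unbiased, in ratio form, for convex penalties including ridge, the lasso and the elastic net. It yields closed-form intervals for the treatment effect that remain valid after tuning over a grid.
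\end{abstract}

\noindent\textbf{Keywords}: Synthetic Controls, Overfitting, Degrees of Freedom, Information Criteria, Finite-Sample Inference.

\section{Introduction}

A synthetic control is usually judged by how closely it tracks the treated unit before treatment (Abadie, Diamond and Hainmueller, 2010; Abadie, 2021). Its weights are chosen to make that fit good, often from more donors than there are periods. The reader of a synthetic control study therefore needs to know how much of the fit will survive in new periods.

Pouliot, Xie and Liu (2022) approach this question through degrees of freedom. They show that the synthetic control method (SCM) has $E|\A|-1$ of them, where $\A$ is the set of donors with positive weight. In that sense the implicit selection of donors is free. Their result concerns an expectation, and it holds the donors' paths fixed at their pre-treatment values. It does not bound the error that a given fitted control makes after treatment, when the donors take new values too.

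Our first contribution is such a bound. We show that \emph{the exact overfitting law of a pre-specified regression with $|\A|$ regressors gives valid confidence bounds for the synthetic control}, whatever the size and the correlation structure of the donor pool. The bound is computed from the number of periods, the number of active donors and the pre-treatment fit.

Our second contribution is a family of exact moment identities relating pre- and post-treatment error. They hold for every coercive convex penalty. They give an information criterion with no variance to estimate, and finite-sample intervals for the treatment effect.

\subsubsection*{Overfitting}

For least squares on a fixed set of Gaussian regressors, the joint law of in-sample and out-of-sample error is classical (Breiman and Freedman, 1983). Leeb (2008) carries it over to selected models by a union bound, at a price that grows with the logarithm of the number of candidates. A synthetic control with $p$ donors has up to $2^p-1$ candidate supports. In Theorem \ref{thm:main} the price is one degree of freedom, and $p$ does not appear.

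To fix magnitudes, take 19 pre-treatment periods and six active donors. With 95\% confidence, the post-treatment root mean squared error is at most 2.11 times the pre-treatment one (Remark \ref{rem:sharper}). The factor is the same for a pool of ten donors and for a pool of ten thousand.

Data-dependent degrees of freedom have been used for inference on other targets. Al Mohamad, van Zwet, Cator and Goeman (2020) and Cox and Shi (2023) test inequality restrictions on a Gaussian mean by conditioning on the active constraints. Canen and Song (2025) adapt that idea to asymptotic inference on simplex weights. Bellec (2021) builds confidence balls in shape-restricted regression from the number of fitted pieces. These results do not concern prediction error under a random design of unknown covariance. Our argument also differs: it does not condition on the active set, but balances errors across active sets of adjacent sizes.

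\subsubsection*{Information criteria}

Criteria built on Stein's (1981) lemma estimate the risk at the observed regressors (Meyer and Woodroofe, 2000; Zou, Hastie and Tibshirani, 2007; Pouliot, Xie and Liu, 2022). For new regressors, the usual counterpart is generalized cross-validation (Craven and Wahba, 1979). Bellec (2023) shows that, under Gaussian designs, such estimates have relative error of order $n^{-1/2}$ when $p/n$ is bounded and a strong convexity or sparsity condition holds. Bellec (2025, 2026) connects this theory to approximate leave-one-out cross-validation for general convex penalties. These results are approximations with unspecified constants, and they do not deliver a stated confidence level at a given $n$. Exact small-sample corrections, such as that of Hurvich and Tsai (1989), are derived for fixed linear models. Theorem \ref{thm:ic} gives an exact correction for constrained and penalized fits. To our knowledge it is new even for ridge regression.

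\subsubsection*{Intervals for the treatment effect}

The conformal test of Chernozhukov, W\"uthrich and Zhu (2021) is exact for exchangeable periods and does not need normality. It refits the weights under each hypothesized effect, and its guarantee is an average over pre-treatment samples. Cattaneo, Feng and Titiunik (2021) obtain conditional guarantees up to remainder terms. Spruk (2026) avoids the optimism of the training fit by holding out periods. Under our stronger distributional assumption, one fit on the full sample suffices, there is no remainder term, and coverage can be guaranteed conditionally on that fit with any prescribed confidence.

\subsubsection*{Framework, target of inference, and notation}

Let $Y_t$ be the untreated outcome of the treated unit and $X_t\in\R^p$ the outcomes of the donors. The $n\ge2$ pre-treatment periods are stacked in $\Y\in\R^n$ and $\X\in\R^{n\times p}$.

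\begin{assumption}\label{as:gauss}
Before and after treatment, the vectors $(Y_t,X_t^T)^T$ are independent $N(0,\Omega)$, where $\Omega$ is positive definite and unknown.
\end{assumption}

This covers the Gaussian factor model simulated by Pouliot, Xie and Liu (2022), with any number of factors and any loadings. The regression of $Y_t$ on $X_t$ need not have coefficients in the simplex. Fixed effects and nonstationary factors are treated in Sections \ref{sec:disc} and \ref{sec:factor}.

With $b=(1,-\beta^T)^T$, weights $\beta$ have mean squared prediction error $R(\beta)=b^T\Omega b$. Our target is $R=R(\hat\beta)$, the post-treatment error of the control that was actually fitted. We write
\[
\hat\Y=\X\hat\beta,\qquad r=\Y-\hat\Y,\qquad \RSS=\|r\|^2,\qquad \sigma^2=\operatorname{Var}(Y_t\mid X_t)=\min_{\beta\in\R^p}R(\beta).
\]
The event that the pre-treatment fit is not perfect is $\Ev=\{\RSS>0\}$. Norms are Euclidean, $\chi_d$ is the square root of a $\chi^2_d$ variable, and $\phi$ and $\Phi$ are the standard normal density and distribution function.

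\bigskip

Section \ref{sec:scm} defines the estimators. Section \ref{sec:main} states the overfitting bound and the information criteria. Section \ref{sec:inf} applies them to counterfactual inference, and Section \ref{sec:concl} concludes. All proofs are in the Appendix.

\section{The Synthetic Control Method}\label{sec:scm}

\subsection{The Synthetic Control Method With and Without Covariates}

For a nonrandom polytope $\mathbb{B}\subset\R^p$, let
\begin{equation}\label{eq:scm}
\hat\beta\in\arg\min_{\beta\in\mathbb{B}}\|\Y-\X\beta\|^2 .
\end{equation}
The SCM without covariates takes $\mathbb{B}$ to be the simplex $\mathbb{S}=\{\beta\ge0:\mathbf{1}^T\beta=1\}$. The SCM with fixed covariates and a fixed weighting matrix takes $\mathbb{B}$ to be the set of $\beta\in\mathbb{S}$ that best match the covariates, which is again a polytope. Caps on the weights and $\ell_1$ constraints are also of this form.

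On $\Ev$ the solution is almost surely unique (Lemma \ref{lem:density}). Let $k$ be the dimension of the face of $\mathbb{B}$ that contains $\hat\beta$ in its relative interior. Then $k\le n-1$, and $k$ is the degrees of freedom estimate of Pouliot, Xie and Liu (2022). For the simplex,
\[
k=|\A|-1 .
\]

\subsection{Penalized Synthetic Control Methods}

More generally, let
\begin{equation}\label{eq:pen}
\hat\beta\in\arg\min_{\beta\in\R^p}\ \tfrac12\|\Y-\X\beta\|^2+J(\beta),
\end{equation}
where $J:\R^p\to(-\infty,\infty]$ is nonrandom, proper, lower semicontinuous and convex, and $J(\beta)\to\infty$ as $\|\beta\|\to\infty$. Ties are broken by minimal norm. This class contains \eqref{eq:scm}, the constrained ridge SCM of Arkhangelsky et al.\ (2021), the elastic net SCM of Doudchenko and Imbens (2016), and the penalized SCM of Abadie and L'Hour (2021) with distances computed from fixed covariates.

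For fixed $\X$, the map $\Y\mapsto r$ is the gradient of the convex value function of \eqref{eq:pen}, and it is 1-Lipschitz. Its Jacobian $\nabla r=\mathbf{I}_n-\nabla\hat\Y$ therefore exists almost everywhere and is symmetric with eigenvalues in $[0,1]$.

\section{Overfitting Bounds and Information Criteria}\label{sec:main}

We measure overfitting by
\[
x=\sqrt{\RSS/R},
\]
so that $x/\sqrt n$ is the ratio of pre- to post-treatment root mean squared error. The benchmark is least squares on $j\le n-1$ regressors chosen in advance. There $x$ is a pivot, and its law can be written as that of
\begin{equation}\label{eq:ols}
\chi_n B_j,\qquad B_j\sim\mathrm{Beta}(n-j,j)\ \text{independent of }\chi_n
\end{equation}
(Lemma \ref{lem:interlace}). We set $B_0=1$ and $B_n=0$. The first factor is the sampling variation present without any fitting. The second has mean $1-j/n$ and is the effect of fitting. Let $G_j$ be the distribution function of \eqref{eq:ols}.

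\subsection{The Overfitting of the Synthetic Control Method}

Let $\hat\sigma^2=\RSS/(n-k)$ and $\kappa=\max_{\beta\in\mathbb{B}}R(\beta)/\sigma^2$. For the simplex, $\kappa=\max_j\operatorname{Var}(Y_t-X_{jt})/\sigma^2$.

\begin{theorem}[Overfitting Bound for SCM]\label{thm:main}
Suppose Assumption \ref{as:gauss} holds, let $\hat\beta$ solve \eqref{eq:scm}, and put $U=G_{k+1}(x)$ on $\Ev$. The following hold for every $n\ge2$, $p$, $\Omega$ and $\mathbb{B}$.
\begin{itemize}
\item[(i)] $P(U\le\alpha\mid\Ev)\le\alpha$ for all $\alpha\in(0,1)$.
\item[(ii)] The conservativeness satisfies
\[
\int_0^1\bigl|P(U\le\alpha\mid\Ev)-\alpha\bigr|\,d\alpha
\ \le\ E\left[\frac{2+\hat\sigma^2/\sigma^2}{\sqrt{n-k}}\,\middle|\,\Ev\right]
\ \le\ E\left[\frac{2}{\sqrt{n-k}}\,\middle|\,\Ev\right]+\frac{\kappa}{\sqrt n\,P(\Ev)} .
\]
\end{itemize}
\end{theorem}

Part (i) says that
\begin{equation}\label{eq:Rbar}
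P\bigl(R\le\bar R_\alpha\bigr)\ge1-\alpha,\qquad\text{where}\quad \bar R_\alpha=\frac{\RSS}{\{G_{k+1}^{-1}(\alpha)\}^2}.
\end{equation}
We set $\bar R_\alpha=\infty$ when $k=n-1$ or the fit is perfect. For the simplex, the index $k+1$ is the number of active donors.

Part (ii) says that the benchmark also describes the actual amount of overfitting. Consider any sequence of designs with $P(\Ev)\to1$, $n-k\to\infty$ in probability and $\kappa=o(\sqrt n)$. Then $U$ converges to the uniform law, however fast $p$ grows. One- and two-sided intervals for $R$ based on $G_{k+1}$ thus have asymptotically exact coverage.

The formula $\mathrm{df}=E|\A|-1$ suggests using $G_k$ in place of $G_{k+1}$. This fails already with two donors.

\begin{proposition}[The Extra Degree of Freedom Cannot Be Dropped]\label{prop:need}
Suppose Assumption \ref{as:gauss} holds with $p=2$ and $\mathbb{B}=\mathbb{S}$. Let $\cos\vartheta$, with $\vartheta\in(0,\pi)$, be the correlation between $Y_t-X_{1t}$ and $Y_t-X_{2t}$. For every $n\ge2$,
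\[
\lim_{\alpha\downarrow0}\ \alpha^{-1}P\bigl(G_k(x)\le\alpha\bigr)=1+\vartheta/\pi .
\]
\end{proposition}

\begin{remark}\label{rem:sharper}
The proof establishes part (i) for the smaller statistic
\begin{equation}\label{eq:uk}
u_k(x)=\frac{\sum_{m\ge n}\binom mk x^m/m!!}{\sum_{m\ge k}\binom mk x^m/m!!},
\end{equation}
where both sums run over integers $m$ of the same parity as $n$. It is nondecreasing in $x$ and satisfies $G_k\le u_k\le G_{k+1}$. For $n=19$ and $k=5$, it reaches $0.05$ at $x^2\approx4.27$. This gives the factor $\sqrt{19/4.27}\approx2.11$ quoted in the Introduction.
\end{remark}

\subsection{Information Criteria for the Post-Treatment Error}

We now turn to the general estimator \eqref{eq:pen}. On $\Ev$ define
\[
\mathbf{V}=\mathbf{M}(\mathbf{I}_n-\nabla\hat\Y)\mathbf{M},\qquad \mathbf{M}=\mathbf{I}_n-rr^T/\|r\|^2 ,
\]
and let $e_m(\mathbf{V})$ be the $m$th elementary symmetric function of the eigenvalues of $\mathbf{V}$. Pouliot, Xie and Liu (2022) give $\nabla\hat\Y$ in closed form for the constrained ridge and elastic net SCM. For integers $1\le m\le n-1$, put
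\begin{equation}\label{eq:ICm}
\IC_m=\RSS\left\{\frac{\binom{n-1}{m}E[\chi_n^{-m}]}{e_m(\mathbf{V})}\right\}^{2/m},
\qquad E[\chi_n^{-m}]=\frac{\Gamma(\frac{n-m}2)}{2^{m/2}\,\Gamma(\frac n2)},
\end{equation}
with $\IC_m=\infty$ if $\RSS=0$ or $e_m(\mathbf{V})=0$. For \eqref{eq:scm}, $\nabla\hat\Y$ is an orthogonal projection of rank $k$ that annihilates $r$, so $e_m(\mathbf{V})=\binom{n-k-1}{m}$.

\begin{theorem}[Exact Information Criteria]\label{thm:ic}
Suppose Assumption \ref{as:gauss} holds and let $\hat\beta$ solve \eqref{eq:pen}. For every $1\le m\le n-1$,
\begin{equation}\label{eq:moment}
E\left[\bigl(R/\IC_m\bigr)^{m/2}\right]=\pi_{n-m},
\end{equation}
where $\pi_{n-m}$ is the probability that the fit with the same $J$ on $n-m$ periods is not perfect. If arbitrary nonrandom mean vectors are added to the $n$ periods, and $R$ still denotes $\hat b^T\Omega\hat b$, the left side of \eqref{eq:moment} is at most one.
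\end{theorem}

A perfect fit forces $\hat\beta$ to minimize $J$. Hence $\pi_{n-m}=1$ whenever $\arg\min J$ has dimension less than $n-m$. This holds for every $p$ for ridge, the lasso, the elastic net and the constrained ridge SCM. It holds for the unpenalized SCM when $p\le n-m$.

The case $m=2$ gives the criterion
\[
\IC_2=\frac{(n-1)\,\RSS}{(\Tr\mathbf{V})^2-\Tr(\mathbf{V}^2)},\qquad E\bigl[R/\IC_2\bigr]=\pi_{n-2}.
\]
For the SCM without covariates it is
\[
\IC_2=\frac{(n-1)\,\RSS}{(n-|\A|)(n-|\A|-1)} .
\]

\begin{remark}
When $\pi_{n-2}=1$ and $\IC_2$ is finite, the criterion is exactly unbiased in Akaike's sense. The predictive law $N(X_t^T\hat\beta,\IC_2)$ has post-treatment deviance $\log\IC_2+R/\IC_2$, up to a constant. The statistic $\log\IC_2+1$ estimates it with an error of mean zero.
\end{remark}

\begin{remark}
The criterion $(\RSS+2\hat\sigma^2k)/n$ targets the error at the pre-treatment donor values. For large $n-k$ it is about $1-(k/n)^2$ times $\IC_2$. With $n=19$ and $k=5$, the two criteria inflate $\RSS/n$ by $1.71$ and $2.19$, respectively.
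\end{remark}

\subsection{Discussion of the Assumptions}\label{sec:disc}

Two kinds of fixed effects are harmless. If the weights sum to one, any shock common to all units cancels, so time effects may follow an arbitrary path. Unit effects are absorbed by an unpenalized intercept. The results then apply to $n-1$ orthonormal contrasts of the pre-treatment periods, and the estimated intercept adds a conditionally $N(0,R/n)$ term to the forecast error.

Normality and serial independence of the noise are used in an essential way, and we make no exact claim without them. Theorem \ref{thm:main} is proved for polytopes and not for general penalties. Both theorems require that $\mathbb{B}$ or $J$ not depend on the outcomes being fitted. This excludes a distance penalty computed from those outcomes, and a weighting matrix optimized over a continuum. Choosing from a finite grid is covered next.

\section{Inference on Counterfactuals}\label{sec:inf}

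\subsection{Treatment Effects}

Let $\tau$ be the average treatment effect over $h$ post-treatment periods, and $\hat\tau$ the average gap between the treated unit and its synthetic control. Given the pre-treatment data, $\hat\tau-\tau\sim N(0,R/h)$. For $\gamma\in(0,1)$ let $z_\gamma=\Phi^{-1}(1-\gamma/2)$.

\begin{corollary}[Intervals for the Treatment Effect]\label{cor:tau}
Suppose Assumption \ref{as:gauss} holds.
\begin{itemize}
\item[(i)] Let $\hat\beta$ solve \eqref{eq:scm}. With probability at least $1-\alpha$ over the pre-treatment data, the interval $\hat\tau\pm z_\gamma(\bar R_\alpha/h)^{1/2}$ has conditional coverage at least $1-\gamma$.
\item[(ii)] Let $J$ in \eqref{eq:pen} be chosen from $Q$ fixed candidates by any rule based on the pre-treatment data. For every integer $m$ with $2z_\gamma\phi(z_\gamma)/\gamma\le m\le n-1$, the selected fit satisfies
\[
P\Bigl(|\hat\tau-\tau|\le z_\gamma\,Q^{1/m}\,(\IC_m/h)^{1/2}\Bigr)\ge1-\gamma .
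\]
\end{itemize}
\end{corollary}

For $\gamma=0.05$, any $m\ge5$ is allowed. Thus $\hat\tau\pm1.96\,(\IC_5/h)^{1/2}$ is a finite-sample 95\% interval for each estimator of Section \ref{sec:scm}. With $n=19$, six active donors and $h=1$, its half-width is about $3.2$ times the pre-treatment root mean squared error. With many candidates, a larger $m$ reduces the factor $Q^{1/m}$.

\subsection{Nonstationary Factors}\label{sec:factor}

In a factor model, good pre-treatment fit is taken as evidence that the synthetic control reproduces the loadings of the treated unit. Theorem \ref{thm:main} quantifies this evidence, even when the factors have unit roots. Suppose that
\begin{equation}\label{eq:factor}
(Y_t,X_t^T)^T=\mathbf{L}\psi_t+\varepsilon_t,
\end{equation}
where the $\varepsilon_t$ are independent $N(0,\Sigma)$ with $\Sigma$ positive definite. Let the $q\le n$ columns of $\Psi=(\psi_1,\dots,\psi_n)^T$ be independent $N(0,\mathbf{K})$ vectors, independent of the $\varepsilon_t$. The matrix $\mathbf{K}$ is arbitrary, so the factors may be random walks. Further serially independent Gaussian factors can be absorbed in $\Sigma$. The imbalance in loadings is $\mathbf{L}^T\hat b$.

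\begin{corollary}[Imbalance in Factor Loadings]\label{cor:factor}
Under \eqref{eq:factor}, let $\hat\beta$ solve \eqref{eq:scm}. With probability at least $1-\alpha-\gamma$,
\[
\frac1n\|\Psi\mathbf{L}^T\hat b\|^2+\hat b^T\Sigma\hat b\ \le\ \left(1+\sqrt{\frac qn}+\sqrt{\frac{2\log(1/\gamma)}n}\right)^2\bar R_\alpha .
\]
\end{corollary}

The right side involves neither the number of donors nor the strength or persistence of the factors. If $\Psi$ has rank $q$, then by the Cauchy--Schwarz inequality the squared bias $(\psi_t^T\mathbf{L}^T\hat b)^2$ in a post-treatment period is at most the same bound times the leverage $\psi_t^T(\Psi^T\Psi/n)^{-1}\psi_t$.

\section{Conclusion}\label{sec:concl}

For Gaussian panels, the number of active donors controls the whole distribution of overfitting, at every sample size and for every donor pool. An analyst may bound the post-treatment error as if the active donors had been chosen in advance, provided one more degree of freedom is counted. For penalized variants, the same divergence matrices that give degrees of freedom also give exact information criteria and finite-sample intervals. Whether comparable statements hold for serially dependent noise, or for penalties built from the outcomes, remains open.

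\appendix

\section{Lemmas and Proofs of Main Results}

\paragraph{Notation.} Let $\W=(\Y,\X)\Omega^{-1/2}$, which has independent $N(0,1)$ entries, and $v=\Omega^{1/2}b$. Then $\Y-\X\beta=\W v$ and $R(\beta)=\|v\|^2$. Problem \eqref{eq:scm} minimizes $\|\W v\|$ over a polytope $T\subset\R^{p+1}$, the affine image of $\mathbb{B}$. Every point of the affine hull of $T$ has squared norm at least $\sigma^2$.

For a face $F$ of $T$, let $L_F$ be its direction space and $P_F$ the orthogonal projection onto $L_F$. Let
\[
N_F=\{g:\ g^T(v'-v)\ge0\ \text{for all }v'\in T,\ v\in F\}\subset L_F^\perp
\]
be its inward normal cone. Every $z\in\R^{p+1}$ is uniquely $z=v-g$ with $v\in\operatorname{relint}F$ and $g\in N_F$ for some face $F$; here $v=\Pi z$ is the projection of $z$ on $T$. This partitions $\R^{p+1}$ into finitely many cells, on each of which $dz=dv\,dg$. Let $C_j$ be the union of the cells with $\dim F=j$. In integrals over $z$ we write
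\[
R=\|v\|^2,\qquad a=\|(\mathbf{I}-P_F)v\|^2\in[\sigma^2,R],\qquad x=g^Tv/\sqrt R .
\]

\paragraph{Proof roadmap.} Section \ref{sec:A1} computes the law of the solution on each face and proves an integration by parts formula linking faces of adjacent dimensions. Section \ref{sec:A2} constructs the test functions and compares them with $G_j$. Section \ref{sec:A3} proves the main results. The proof of Theorem \ref{thm:ic} does not use the preceding lemmas.

\subsection{The Law of the Solution on Each Face}\label{sec:A1}

The first lemma is a formula of Kac--Rice type (see Adler and Taylor, 2007). Here it follows from elementary regression theory.

\begin{lemma}\label{lem:density}
Almost surely on $\Ev$, the minimizer $\hat v$ is unique and $k\le n-1$. Put $\hat g=\W^Tr/\|r\|$, so that $\hat g^T\hat v=\sqrt{\RSS}$. The law of $\hat z=\hat v-\hat g$, restricted to $\Ev$, has the following density on $C_j$, for $0\le j\le n-1$:
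\begin{equation}\label{eq:density}
f_n(z)=c_n\,\frac aR\,R^{-j/2}\,\frac{x^{n-j-1}}{(n-j-1)!}\,e^{-\|g\|^2/2}\,\mathbf{1}\{x>0\},
\qquad c_n=\frac{2^{n/2}\,\Gamma(\frac{n+1}2)}{\sqrt\pi\,(2\pi)^{p/2}} .
\end{equation}
Moreover $\Pi\hat z=\hat v$, so $\hat z\in C_k$, and $R$ and $x$ evaluated at $\hat z$ are the quantities of the main text.
\end{lemma}

\begin{proof}
Almost surely, $\W$ restricted to $L_F$ has rank $\min(n,\dim F)$ for every face $F$. Take a point in the relative interior of the solution set, and let $F$ be the face containing it in its relative interior. Then $F$ contains all solutions and $r\perp\W L_F$. If $r\ne0$, it follows that $\dim F\le n-1$. Hence $\W$ is injective on $L_F$ and the solution is unique.

Fix a face $F$ of dimension $j\le n-1$. Let $\sqrt a\,e$, with $\|e\|=1$, be the point of its affine hull nearest to the origin. Let $\tilde v=\sqrt a\,(e+\zeta)$, with $\zeta\in L_F$, minimize $\|\W v\|$ over that affine hull. This is the regression of the standard normal vector $\W e$ on $j$ independent standard normal regressors. So $\xi=\|\W\tilde v\|/\sqrt a$ has law $\chi_{n-j}$ and is independent of $\zeta$, and $\zeta$ has the multivariate $t$ density
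\[
\frac{\Gamma(\frac{n+1}2)}{\pi^{j/2}\,\Gamma(\frac{n-j+1}2)}\,(1+\|\zeta\|^2)^{-(n+1)/2}.
\]
Put $\tilde g=\W^T\W\tilde v/\|\W\tilde v\|$. By the normal equations, its component in $L_F$ is zero and its component along $e$ is $\xi$. Its remaining $p-j$ coordinates involve $\W$ on the orthogonal complement of $L_F$ and $e$, which did not enter the regression. They are therefore standard normal and independent of $(\xi,\zeta)$.

Multiply the three densities, and include the Jacobian $a^{-j/2}$ of $\tilde v\mapsto\zeta$. Substitute $1+\|\zeta\|^2=R/a$ and $\xi=x\sqrt{R/a}$, and use
\[
\Gamma(\tfrac{n-j}2)\,\Gamma(\tfrac{n-j+1}2)=2^{1-n+j}\sqrt\pi\,(n-j-1)! .
\]
This shows that $(\tilde v,\tilde g)$ has density \eqref{eq:density} on $\operatorname{aff}F\times L_F^\perp$. By the optimality conditions, up to a null set, $\Ev$ holds with $\hat v\in\operatorname{relint}F$ exactly when $(\tilde v,\tilde g)\in\operatorname{relint}F\times N_F$. In that case $(\hat v,\hat g)=(\tilde v,\tilde g)$.
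\end{proof}

Stein's lemma integrates by parts over all faces at once. The next lemma does so for one dimension at a time. It is a polyhedral form of the classical fact that the Newton tensors of a Hessian are divergence free (Reilly, 1973).

\begin{lemma}\label{lem:ibp}
Let $\theta\in C^1(\R)$, with $\theta$ and $\theta'$ polynomially bounded. For every $j\ge0$,
\begin{multline*}
\int_{C_j}R^{-j/2}\Bigl\{\frac aR\,\theta'(x)-x\theta(x)\Bigr\}e^{-\|g\|^2/2}\,dz\\
=\int_{C_{j+1}}R^{-(j+1)/2}\Bigl\{(j+1)\frac aR\,\theta(x)-\Bigl(1-\frac aR\Bigr)x\theta'(x)\Bigr\}e^{-\|g\|^2/2}\,dz .
\end{multline*}
\end{lemma}

\begin{proof}
Define $\Theta(z)=R^{-(j+1)/2}\theta(x)e^{-\|g\|^2/2}$ and the vector field $\Xi(z)=\Theta(z)\,v$ on all of $\R^{p+1}$. Since $T$ is compact and does not contain the origin, $\Xi$ is Lipschitz, and $\Xi$ and $\nabla\Xi$ decay at a Gaussian rate.

For $|s-1|<1$, the map $H_s(z)=z+(s-1)\Pi z$ is a bi-Lipschitz bijection at bounded distance from the identity. Inside the cell of $F$, its Jacobian matrix is $\mathbf{I}-P_F+sP_F$, with determinant $s^{\dim F}$. The divergence of $\Xi\circ H_s^{-1}$ integrates to zero. Changing variables gives
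\[
0=\sum_{i\ge0}\int_{C_i}\Bigl\{s^i\Tr\bigl((\mathbf{I}-P_F)\nabla\Xi\bigr)+s^{i-1}\Tr\bigl(P_F\nabla\Xi\bigr)\Bigr\}\,dz .
\]
Since $P_F=0$ on $C_0$, the right side is a polynomial in $s$. Its coefficient of $s^j$ must vanish:
\begin{equation}\label{eq:coef}
\int_{C_j}\Tr\bigl((\mathbf{I}-P_F)\nabla\Xi\bigr)\,dz+\int_{C_{j+1}}\Tr\bigl(P_F\nabla\Xi\bigr)\,dz=0 .
\end{equation}

Inside a cell, $\nabla\Xi=\Theta P_F+v(\nabla\Theta)^T$. The first trace is thus the derivative of $\Theta$ in the direction $(\mathbf{I}-P_F)v$. In that direction $v$ is fixed, $x$ changes at rate $-a/\sqrt R$, and $-\|g\|^2/2$ changes at rate $x\sqrt R$. The second trace is $(j+1)\Theta$ plus the derivative of $\Theta$ in the direction $P_Fv$. In that direction $g$ and $g^Tv$ are fixed, $R$ changes at rate $2(R-a)$, and $x$ changes at rate $-x(1-a/R)$. Substituting in \eqref{eq:coef} gives the claim.
\end{proof}

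\subsection{Test Functions and the Least Squares Benchmark}\label{sec:A2}

With sums over integers $m$ of the same parity as $n$, define for $x>0$
\[
\Lambda(x)=\sum_{m\ge n}\frac{x^m}{m!!},\qquad S(x)=\sum_{m\ge0}\frac{x^m}{m!!}.
\]
Let $\Lambda_j$ and $S_j$ be their $j$th derivatives. Then $u_j=\Lambda_j/S_j$ is the function in \eqref{eq:uk}. It is the probability of $\{m\ge n\}$ under weights proportional to $\binom mjx^m/m!!$. Raising $j$ by one multiplies these weights by an increasing function of $m$, so $u_j\le u_{j+1}$. The difference $S-\Lambda$ is a polynomial of degree $n-2$, so $u_{n-1}=u_n=1$. Put $u_{-1}=0$ and $\delta_j=u_j-u_{j-1}\ge0$.

We have $\Lambda'-x\Lambda=x^{n-1}/(n-2)!!$ and $S'-xS=\mathbf{1}\{n\text{ odd}\}$. Set $\ell_0=\mathbf{1}\{n\text{ odd}\}$ and $\ell_j=jS_{j-1}$ for $j\ge1$. Differentiating $j$ times gives, for $0\le j\le n-1$,
\begin{equation}\label{eq:rec}
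S_{j+1}=xS_j+\ell_j,\qquad
S_{j+1}u_{j+1}-xS_ju_j-\ell_ju_{j-1}=w_j:=\frac{(n-1)!}{(n-2)!!}\,\frac{x^{n-j-1}}{(n-j-1)!}.
\end{equation}
Together these imply
\begin{equation}\label{eq:w}
w_j=S_{j+1}\delta_{j+1}+\ell_j\delta_j .
\end{equation}
The function $w_j$ is, up to a constant free of $j$, the power of $x$ that appears in \eqref{eq:density}.

\begin{lemma}\label{lem:interlace}
Let $0\le j\le n-1$. For least squares on $j$ fixed regressors, $x$ has distribution function $G_j$. Moreover, on $(0,\infty)$,
\[
G_j\le u_j\le G_{j+1}\qquad\text{and}\qquad G_{j+1}-G_j\le(n-j)^{-1/2}.
\]
\end{lemma}

\begin{proof}
\emph{The benchmark.} As in Lemma \ref{lem:density}, $x=\xi(1+\|\zeta\|^2)^{-1/2}$, where $\xi\sim\chi_{n-j}$ is independent of $(1+\|\zeta\|^2)^{-1}\sim\mathrm{Beta}(\frac{n-j+1}2,\frac j2)$. The duplication formula gives $E\chi_d^s\,E\chi_{d+1}^s=\Gamma(d+s)/\Gamma(d)$. Hence, for $s>-1$,
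\[
Ex^s=\frac{E\chi_{n-j}^s\,E\chi_{n-j+1}^s}{E\chi_{n+1}^s}
=E\chi_n^s\;\frac{\Gamma(n-j+s)\,\Gamma(n)}{\Gamma(n-j)\,\Gamma(n+s)}=E(\chi_nB_j)^s ,
\]
and the two laws agree.

\emph{Interlacing.} Let $I_j(x)=\int_0^\infty s^je^{-(x+s)^2/2}\,ds/j!$ and $I_{-1}(x)=e^{-x^2/2}$. For $j\ge0$ we have $I_j'=-I_{j-1}$ and $I_{j-1}'=-xI_{j-1}-jI_j$. Conditioning on $\chi_n$ shows that $G_j'$ is proportional to $w_jI_{j-1}$. By \eqref{eq:rec},
\[
(I_{j-1}\Lambda_j+jI_j\Lambda_{j-1})'=w_jI_{j-1},\qquad
(I_{j-1}S_j+jI_jS_{j-1})'=\mathbf{1}\{j=0\}\,\ell_0I_{-1}.
\]
The first bracket vanishes at zero. The two brackets have the same limit $A_j>0$ at infinity, because $S-\Lambda$ is a polynomial. Therefore
\[
G_j=\frac{I_{j-1}S_j}{A_j}\,u_j+\frac{jI_jS_{j-1}}{A_j}\,u_{j-1}.
\]
The weights are nonnegative. They sum to one if $j\ge1$, and to at most one if $j=0$. So $u_{j-1}\le G_j\le u_j$. With $u_{n-1}=1=G_n$, this proves the interlacing.

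\emph{The gap.} The case $j=n-1$ is trivial, so let $d=n-j-1\ge1$. For $y\in(0,1)$,
\[
P(B_{j+1}\le y)-P(B_j\le y)=\binom{n-1}{j}y^d(1-y)^j ,
\]
which is $y/d$ times the density of $B_{j+1}$. Conditioning on $\chi_n$ gives $G_{j+1}(x)-G_j(x)=xG_{j+1}'(x)/d$. Now $xG_{j+1}'(x)$ is a value of the density of $\log(\chi_nB_{j+1})$. By the first step, this variable is distributed as $\log\chi_d$ plus an independent term. The density of $\log\chi_d$ is at most $2(d/2e)^{d/2}/\Gamma(d/2)\le\sqrt{d/\pi}$, by Stirling's inequality. Thus $G_{j+1}-G_j\le(\pi d)^{-1/2}\le(d+1)^{-1/2}$.
\end{proof}

\subsection{Proofs of Main Results}\label{sec:A3}

\subsubsection{The Overfitting Bound}

\begin{proof}[Proof of Theorem \ref{thm:main}]
\emph{Step 1: test functions.} Let $\varphi$ be smooth and concave on $[0,1]$, with $\varphi(0)=\varphi(1)=0$. By concavity,
\[
D(u,\tilde u):=\varphi(u)+\varphi'(u)(\tilde u-u)-\varphi(\tilde u)\ge0 .
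\]
Put $\theta_j=S_j\varphi(u_j)$ for $x>0$, and $\theta_j=0$ for $x\le0$. Then $\theta_{n-1}=0$, and we set $\theta_{-1}=0$. For $x>0$ we have $S_ju_j'=S_{j+1}\delta_{j+1}$, so
\begin{equation}\label{eq:thetaprime}
\theta_j'=S_{j+1}\{\varphi(u_j)+\varphi'(u_j)\delta_{j+1}\}.
\end{equation}

We check that Lemma \ref{lem:ibp} applies to $\theta_j$ for $0\le j\le n-2$. As $x\downarrow0$, we have $\Lambda_j=O(x^{n-j})$ and $S_j\ge cx^{n-2-j}$ for some $c>0$, so $u_j\to0$. Also $0\le S_{j+1}\delta_{j+1}\le\Lambda_{j+1}\to0$. Hence $\theta_j$ and $\theta_j'$ tend to zero, and $\theta_j\in C^1(\R)$. For $x\ge1$, \eqref{eq:rec} gives $S_{j+1}\le(x+j+1)S_j$. Both $\varphi(u_j)$ and $\delta_{j+1}$ are $O(1-u_j)$, and $S_j(1-u_j)$ is a polynomial. So $\theta_j$ and $\theta_j'$ are polynomially bounded.

From \eqref{eq:rec}, \eqref{eq:w} and \eqref{eq:thetaprime} we obtain, for $x>0$,
\begin{align}
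\theta_j'-x\theta_j-j\theta_{j-1}&=w_j\,\varphi'(u_j)+\ell_j\,D(u_j,u_{j-1}), &&0\le j\le n-1,\label{eq:one}\\
\theta_{j-1}'-\theta_j&=S_j\,D(u_{j-1},u_j), &&1\le j\le n-1.\label{eq:two}
\end{align}
To see \eqref{eq:one}, note that $j\theta_{j-1}=\ell_j\varphi(u_{j-1})$, including for $j=0$. The left side is then $\ell_j\{\varphi(u_j)-\varphi(u_{j-1})\}+\varphi'(u_j)(w_j-\ell_j\delta_j)$.

\emph{Step 2: an exact identity.} Apply Lemma \ref{lem:ibp} with $\theta=\theta_j$ for $j=0,\dots,n-2$, and add. Grouping the terms by face dimension gives
\[
\sum_{j=0}^{n-1}\int_{C_j}R^{-j/2}\Bigl\{\frac aR\bigl(\theta_j'-x\theta_j-j\theta_{j-1}\bigr)+\Bigl(1-\frac aR\Bigr)x\bigl(\theta_{j-1}'-\theta_j\bigr)\Bigr\}e^{-\|g\|^2/2}\,dz=0 .
\]
The integrand vanishes for $x\le0$, and its second term vanishes on $C_0$, where $a=R$. Insert \eqref{eq:one} and \eqref{eq:two}, and factor out the density \eqref{eq:density}. The result is
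\begin{equation}\label{eq:master}
E\left[\varphi'(u_k)+\frac{\ell_k}{w_k}\,D(u_k,u_{k-1})+\frac{R-a}a\,\frac{xS_k}{w_k}\,D(u_{k-1},u_k)\ \middle|\ \Ev\right]=0 .
\end{equation}

\emph{Step 3: part (i).} The last two terms in \eqref{eq:master} are nonnegative, so $E[\varphi'(u_k)\mid\Ev]\le0$. For any smooth nonincreasing $\eta$ on $[0,1]$ we may take $\varphi'=\eta-\int_0^1\eta$. This gives $E[\eta(u_k)\mid\Ev]\le\int_0^1\eta$. Letting $\eta$ decrease to the indicator of $[0,\alpha]$ yields $P(u_k\le\alpha\mid\Ev)\le\alpha$. Since $U\ge u_k$ by Lemma \ref{lem:interlace}, part (i) follows.

\emph{Step 4: part (ii).} By part (i), the integral in (ii) equals $E[U\mid\Ev]-\frac12$. Take $\varphi(u)=u(1-u)/2$ in \eqref{eq:master}:
\[
E[u_k\mid\Ev]-\frac12=E\left[\frac{\delta_k^2}{2w_k}\Bigl(\ell_k+\frac{R-a}a\,xS_k\Bigr)\ \middle|\ \Ev\right].
\]
Suppose $k\ge1$. By \eqref{eq:w}, $\ell_k\delta_k\le w_k$ and $S_k\delta_k\le w_{k-1}=xw_k/(n-k)$. By Lemma \ref{lem:interlace}, $\delta_k\le G_{k+1}-G_{k-1}\le2(n-k)^{-1/2}$. Also $(R-a)x^2/a\le\RSS/\sigma^2$. The integrand is therefore at most $(1+\hat\sigma^2/\sigma^2)/\sqrt{n-k}$.

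Suppose $k=0$. The integrand is $\ell_0u_0^2/(2w_0)$, which is zero for even $n$. For odd $n$, the inequality $(n-1+i)!!\ge n!!\,i!!$ for odd $i$ gives $\Lambda\le x^{n-1}S/n!!$, that is, $u_0\le w_0/n$. So the same bound holds. Since $U\le u_k+(n-k)^{-1/2}$, the first inequality in (ii) follows.

For the second, \eqref{eq:density} gives $f_{n+2}/f_n=(n+1)x^2/\{(n-j)(n-j+1)\}$ on $C_j\cap\{x>0\}$, for $j\le n-1$. As $f_{n+2}$ integrates to at most one,
\[
E\left[\frac{(n+1)\,x^2}{(n-k)(n-k+1)}\,\mathbf{1}_{\Ev}\right]\le1 .
\]
We have $\hat\sigma^2/\sigma^2\le\kappa x^2/(n-k)$ and $(n-k+1)/\sqrt{n-k}\le(n+1)/\sqrt n$. Hence $E[\hat\sigma^2\sigma^{-2}(n-k)^{-1/2}\mathbf{1}_{\Ev}]\le\kappa/\sqrt n$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:need}]
Here $T$ is a segment $[v_1,v_2]$ that subtends the angle $\vartheta$ at the origin, and $P(\Ev)=1$. We use the variables $(\tilde v,\tilde g,\xi)$ from the proof of Lemma \ref{lem:density}.

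For the vertex $v_1$, the ratio $\|\W v_1\|/\|v_1\|=\xi$ has distribution function $G_0$. The vertex is selected when $\tilde g^T(v_2-v_1)\ge0$. Since $v_2-v_1$ is not parallel to $v_1$, the conditional probability of this event given $\xi$ tends to $1/2$ as $\xi\downarrow0$. The same holds for $v_2$. Thus $P(k=0,\,G_0(x)\le\alpha)/\alpha\to1$.

For the edge, let $\omega\in(-\pi/2,\pi/2)$ be the angle between $\tilde v$ and $e$. It has density proportional to $\cos^{n-1}\omega$ and is independent of $\xi\sim\chi_{n-1}$. The ratio $\|\W\tilde v\|/\|\tilde v\|=\xi\cos\omega$ has distribution function $G_1$. As $\epsilon\downarrow0$, the probability $P(\xi\le\epsilon/\cos\omega\mid\omega)$ is equivalent to, and bounded by, a fixed multiple of $(\epsilon/\cos\omega)^{n-1}$. So the law of $\omega$ given $\xi\cos\omega\le\epsilon$ tends to the uniform law. The edge is selected when $\omega$ lies in an interval of length $\vartheta$. Thus $P(k=1,\,G_1(x)\le\alpha)/\alpha\to\vartheta/\pi$.
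\end{proof}

\subsubsection{The Information Criteria}

A period with zero residual can be deleted without changing the fit. This is the leave-one-out lemma of Craven and Wahba (1979). We use it to compute, in two ways, a weighted density at zero of $m$ randomly rotated residuals. Bellec (2025) also uses random rotations, to compare leverages with their average.

\begin{proof}[Proof of Theorem \ref{thm:ic}]
We allow arbitrary mean vectors throughout.

\emph{Step 1: uniqueness.} By coercivity, the minimizers of \eqref{eq:pen} are locally bounded in $(\Y,\X)$. The value function is therefore locally Lipschitz, and so differentiable almost everywhere. At a point of differentiability, its gradient in $\X$ equals $-r\beta^T$ for every minimizer $\beta$. Hence, for any sample size, the minimizer is almost surely unique when $r\ne0$.

\emph{Step 2: deleting $m$ periods.} Let subscript $1$ denote the first $m$ periods and subscript $2$ the others. Let $\beta^-$ and $r^-$ be the estimate and residual computed from $(\Y_2,\X_2)$ alone. Let $f(\beta,s)\ge0$ be bounded and continuous, and zero for $s\le s_0$, where $s_0>0$. Let $K_\epsilon$ be the uniform density on the ball of radius $\epsilon$ in $\R^m$. We claim that
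\begin{equation}\label{eq:delete}
\lim_{\epsilon\downarrow0}E\bigl[K_\epsilon(r_1)\det\bigl((\nabla r)_{11}\bigr)\,f(\hat\beta,\|r\|)\bigr]=E\bigl[f(\beta^-,\|r^-\|)\,\nu(\beta^-)\bigr],
\end{equation}
where $\nu(\beta)$ is the density of $\Y_1-\X_1\beta$ at zero. Note that $\nu(\beta)\le\{2\pi R(\beta)\}^{-m/2}$, with equality when the means are zero.

Condition on $(\X,\Y_2)$. Then $\Y_1$ has a continuous Gaussian density $\nu_1(\cdot\mid\X_1)$, bounded by $(2\pi\sigma^2)^{-m/2}$. For $\rho\in\R^m$, consider the tilted problem
\[
\min_\beta\ \tfrac12\|\Y_2-\X_2\beta\|^2-\rho^T\X_1\beta+J(\beta).
\]
Compare its optimality condition with that of \eqref{eq:pen}. We see that $r_1=\rho$ if and only if $\Y_1=\X_1\beta+\rho$ for some tilted minimizer $\beta$. In that case $\hat\beta$ is itself a tilted minimizer.

The preimage of $\rho$ under the Lipschitz map $\Y_1\mapsto r_1$ is therefore convex. By the area formula (Evans and Gariepy, 2015, Section 3.3), it is countable for almost every $\rho$, and so contains at most one point. Write $\beta_\rho$ and $r_\rho$ for the estimate and residual at that point. The Jacobian $\det((\nabla r)_{11})$ is nonnegative. By the area formula again, the conditional expectation of the quantity on the left of \eqref{eq:delete} equals
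\[
\int K_\epsilon(\rho)\,f(\beta_\rho,\|r_\rho\|)\,\nu_1(\X_1\beta_\rho+\rho\mid\X_1)\,d\rho ,
\]
with integrand zero where the preimage is empty. This is at most $(2\pi\sigma^2)^{-m/2}\sup f$.

A coercive convex $J$ satisfies $J(\beta)\ge c\|\beta\|-C$ for some $c>0$. So for small $\rho$ the tilted minimizers exist and are bounded. Their limit points as $\rho\to0$ solve the problem on $(\Y_2,\X_2)$, and $\|r_\rho\|\to\|r^-\|$. If $r^-\ne0$, then $\beta_\rho\to\beta^-$ by Step 1. If $r^-=0$, the integrand vanishes for small $\rho$. In both cases the integral tends to $f(\beta^-,\|r^-\|)\,\nu_1(\X_1\beta^-\mid\X_1)$. Finally, $\X_1$ is independent of $(\beta^-,r^-)$, and $E\,\nu_1(\X_1\beta\mid\X_1)=\nu(\beta)$. Dominated convergence gives \eqref{eq:delete}.

\emph{Step 3: averaging over rotations.} For a fixed orthogonal $n\times n$ matrix $\mathbf{O}$, the rows of $(\mathbf{O}\Y,\mathbf{O}\X)$ are again independent Gaussian with covariance $\Omega$. They are centered if the original rows are. The rotation leaves $\hat\beta$ unchanged, and it maps $r$ to $\mathbf{O}r$ and $\nabla r$ to $\mathbf{O}(\nabla r)\mathbf{O}^T$. Apply \eqref{eq:delete} to the rotated data and integrate over a uniformly distributed $\mathbf{O}$. The uniform bound in Step 2 lets us exchange this integral with the limit.

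Let $\mathbf{O}_1$ be the first $m$ rows of $\mathbf{O}$. Fix the data with $r\neq0$, and put $\bar r=r/\|r\|$. The vector $y=\mathbf{O}_1\bar r$ has a density that is continuous near zero, with value
\[
\lambda=\frac{\Gamma(\frac n2)}{\pi^{m/2}\,\Gamma(\frac{n-m}2)}
\]
at zero. We can write $\mathbf{O}_1=y\bar r^T+(\mathbf{I}_m-yy^T)^{1/2}\mathbf{O}_0$, where the rows of $\mathbf{O}_0$ are a uniform orthonormal frame in $r^\perp$, independent of $y$. In any orthonormal basis of $r^\perp$, the $\binom{n-1}m$ principal minors of order $m$ of $\mathbf{V}$ sum to $e_m(\mathbf{V})$. Hence $\det(\mathbf{O}_0(\nabla r)\mathbf{O}_0^T)$ has mean $e_m(\mathbf{V})/\binom{n-1}m$, and
\[
\lim_{\epsilon\downarrow0}E_{\mathbf{O}}\bigl[K_\epsilon(\mathbf{O}_1r)\det\bigl(\mathbf{O}_1(\nabla r)\mathbf{O}_1^T\bigr)\bigr]=\frac{\lambda\,e_m(\mathbf{V})}{\binom{n-1}m\|r\|^m}.
\]
The convergence is bounded on $\{\|r\|\ge s_0\}$. For centered data we conclude that
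\[
\frac{\lambda}{\binom{n-1}m}\,E\left[f(\hat\beta,\|r\|)\,\frac{e_m(\mathbf{V})}{\|r\|^m}\right]=(2\pi)^{-m/2}\,E\left[\frac{f(\beta^-,\|r^-\|)}{R(\beta^-)^{m/2}}\right].
\]
Let $f(\beta,s)$ increase to $R(\beta)^{m/2}\mathbf{1}\{s>0\}$. The right side tends to $(2\pi)^{-m/2}\pi_{n-m}$. Since $(2\pi)^{-m/2}/\lambda=E[\chi_n^{-m}]$, this is \eqref{eq:moment}. With arbitrary means and the same functions $f$, the right side of \eqref{eq:delete} is at most $(2\pi)^{-m/2}$ for every $\mathbf{O}$. This gives the stated inequality.
\end{proof}

\subsubsection{Inference on Counterfactuals}

\begin{proof}[Proof of Corollary \ref{cor:tau}]
Part (i) is immediate from \eqref{eq:Rbar}. For part (ii), put $m_0=2z_\gamma\phi(z_\gamma)/\gamma\le m$. The normal hazard rate is increasing, so $\log\{1-\Phi(z_\gamma s)\}$ is concave in $\log s$. Its slope at $s=1$ is $-m_0$. Therefore $2\{1-\Phi(z_\gamma s)\}\le\gamma s^{-m_0}$ for all $s>0$.

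Apply this conditionally on the pre-treatment data, with $s=Q^{1/m}(\IC_m/R)^{1/2}$ for the selected fit. By Jensen's inequality, the probability of noncoverage is at most
\[
\gamma\,\Bigl\{Q^{-1}E\bigl[(R/\IC_m)^{m/2}\bigr]\Bigr\}^{m_0/m}.
\]
The selected value of $(R/\IC_m)^{m/2}$ is at most its sum over the $Q$ candidates. By Theorem \ref{thm:ic}, the expectation is at most $Q$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:factor}]
Both sides of the inequality are functions of $\Psi^T\Psi$ and the Gram matrix of $(\Y,\X)$. The law of the noise matrix is invariant under rotations of the periods. So the probability in question depends on the law of $\Psi$ only through that of $\Psi^T\Psi$.

Write $\Psi=\mathbf{K}^{1/2}\mathbf{N}$, with $\mathbf{N}$ a standard Gaussian $n\times q$ matrix. Write $\mathbf{N}=\mathbf{H}\mathbf{C}^{1/2}$, where $\mathbf{C}=\mathbf{N}^T\mathbf{N}$ and $\mathbf{H}$ is an independent uniform frame. Then $\Psi^T\Psi=\mathbf{C}^{1/2}\mathbf{B}\mathbf{C}^{1/2}$, with $\mathbf{B}=\mathbf{H}^T\mathbf{K}\mathbf{H}$. The matrices $\mathbf{B}$ and $\mathbf{C}$ are independent, and each law is invariant under orthogonal conjugation. So $\mathbf{C}^{1/2}\mathbf{B}\mathbf{C}^{1/2}$ and $\mathbf{B}^{1/2}\mathbf{C}\mathbf{B}^{1/2}$ have invariant laws and the same eigenvalues. They are therefore equal in law.

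We may thus take $\Psi=\tilde{\mathbf{N}}\mathbf{B}^{1/2}$, with $\tilde{\mathbf{N}}$ standard Gaussian and independent of $\mathbf{B}$. Given $\mathbf{B}$, the pre-treatment periods are independent $N(0,\Omega)$ with $\Omega=\mathbf{L}\mathbf{B}\mathbf{L}^T+\Sigma$. By \eqref{eq:Rbar}, $\hat b^T\Omega\hat b\le\bar R_\alpha$ with probability at least $1-\alpha$. The left side of the claim is at most $\max\{1,\|\tilde{\mathbf{N}}\|_{\mathrm{op}}^2/n\}\,\hat b^T\Omega\hat b$. Finally, $\|\tilde{\mathbf{N}}\|_{\mathrm{op}}\le\sqrt n+\sqrt q+\sqrt{2\log(1/\gamma)}$ with probability at least $1-\gamma$ (Davidson and Szarek, 2001, Theorem II.13).
\end{proof}

\section*{References}
{\small
\begin{list}{}{\leftmargin=1.5em\itemindent=-1.5em\itemsep=0pt}
\item Abadie, A. (2021). Using synthetic controls: Feasibility, data requirements, and methodological aspects. \emph{Journal of Economic Literature}, 59, 391--425.
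\item Abadie, A., Diamond, A., and Hainmueller, J. (2010). Synthetic control methods for comparative case studies: Estimating the effect of California's tobacco control program. \emph{Journal of the American Statistical Association}, 105, 493--505.
\item Abadie, A., and L'Hour, J. (2021). A penalized synthetic control estimator for disaggregated data. \emph{Journal of the American Statistical Association}, 116, 1817--1834.
\item Adler, R. J., and Taylor, J. E. (2007). \emph{Random Fields and Geometry}. Springer.
\item Al Mohamad, D., van Zwet, E. W., Cator, E., and Goeman, J. J. (2020). Adaptive critical value for constrained likelihood ratio testing. \emph{Biometrika}, 107, 677--688.
\item Arkhangelsky, D., Athey, S., Hirshberg, D. A., Imbens, G. W., and Wager, S. (2021). Synthetic difference-in-differences. \emph{American Economic Review}, 111, 4088--4118.
\item Bellec, P. C. (2021). Adaptive confidence sets in shape restricted regression. \emph{Bernoulli}, 27, 66--92.
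\item Bellec, P. C. (2023). Out-of-sample error estimation for M-estimators with convex penalty. \emph{Information and Inference}, 12. arXiv:2008.11840.
\item Bellec, P. C. (2025). Simultaneous analysis of approximate leave-one-out cross-validation and mean-field inference I. arXiv:2501.02624.
\item Bellec, P. C. (2026). Simultaneous analysis of approximate leave-one-out cross-validation and mean-field inference II: General convex penalties. arXiv:2611.21877.
\item Breiman, L., and Freedman, D. (1983). How many variables should be entered in a regression equation? \emph{Journal of the American Statistical Association}, 78, 131--136.
\item Canen, N., and Song, K. (2025). Simple inference on a simplex-valued weight. arXiv:2501.15692.
\item Cattaneo, M. D., Feng, Y., and Titiunik, R. (2021). Prediction intervals for synthetic control methods. \emph{Journal of the American Statistical Association}, 116, 1865--1880.
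\item Chernozhukov, V., W\"uthrich, K., and Zhu, Y. (2021). An exact and robust conformal inference method for counterfactual and synthetic controls. \emph{Journal of the American Statistical Association}, 116, 1849--1864.
\item Cox, G., and Shi, X. (2023). Simple adaptive size-exact testing for full-vector and subvector inference in moment inequality models. \emph{Review of Economic Studies}, 90, 201--228.
\item Craven, P., and Wahba, G. (1979). Smoothing noisy data with spline functions. \emph{Numerische Mathematik}, 31, 377--403.
\item Davidson, K. R., and Szarek, S. J. (2001). Local operator theory, random matrices and Banach spaces. In \emph{Handbook of the Geometry of Banach Spaces}, Vol.~I, 317--366. North-Holland.
\item Doudchenko, N., and Imbens, G. W. (2016). Balancing, regression, difference-in-differences and synthetic control methods: A synthesis. NBER Working Paper 22791.
\item Evans, L. C., and Gariepy, R. F. (2015). \emph{Measure Theory and Fine Properties of Functions}, revised edition. CRC Press.
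\item Hurvich, C. M., and Tsai, C.-L. (1989). Regression and time series model selection in small samples. \emph{Biometrika}, 76, 297--307.
\item Leeb, H. (2008). Evaluation and selection of models for out-of-sample prediction when the sample size is small relative to the complexity of the data-generating process. \emph{Bernoulli}, 14, 661--690.
\item Meyer, M., and Woodroofe, M. (2000). On the degrees of freedom in shape-restricted regression. \emph{Annals of Statistics}, 28, 1083--1104.
\item Pouliot, G. A., Xie, Z., and Liu, Z. (2022). Degrees of freedom and information criteria for the synthetic control method. arXiv:2207.02943, revised version.
\item Reilly, R. C. (1973). On the Hessian of a function and the curvatures of its graph. \emph{Michigan Mathematical Journal}, 20, 373--383.
\item Spruk, R. (2026). Honest inference for synthetic controls with imperfect fit: Time-split validity and the choice of anchor. arXiv:2610.32383.
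\item Stein, C. M. (1981). Estimation of the mean of a multivariate normal distribution. \emph{Annals of Statistics}, 9, 1135--1151.
\item Zou, H., Hastie, T., and Tibshirani, R. (2007). On the ``degrees of freedom'' of the lasso. \emph{Annals of Statistics}, 35, 2173--2192.
\end{list}}

\end{document}
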